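# A Short Proof of the Worst-Case Error Bound for Array-RQMC with an Ordered State Space

Claude

*Autonomous unpublished manuscript*

**Summary.** L'Ecuyer, Lécot, and Tuffin stated a worst-case bound of order $n^{-1/2}$ on the error in the state distribution, when $n$ copies of a one-dimensional Markov chain are sorted at each step and advanced with a $(0,k,2)$-net. They assume that the indicator of "the next state is at most $x$" changes value at most once as a function of the current state, and at most $m_j$ times as a function of the single uniform that drives step $j$. We prove this bound, with its original constant, by Fubini's theorem and a two-paragraph count of grid cells. The same count allows $m_j$ to be replaced by its square root, up to a factor that depends on the base of the net.

## 1 Introduction

The array-RQMC method of L'Ecuyer, Lécot, and Tuffin [5] is a randomized extension of a quasi-Monte Carlo scheme of Lécot and Tuffin [4]. It advances $n$ copies of a Markov chain together, and assigns the points of a low-discrepancy set to the copies according to their ranks. The main convergence result of [5], its Proposition 3, bounds the Kolmogorov distance between the empirical and exact state distributions, for one-dimensional chains that are driven by a net and satisfy two variation conditions. It is stated there without proof, with the indication that the arguments of [4] can be extended.

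The closest proof that we know is in the expanded paper [6] (see also the review [7]). It assumes that transitions are generated by inversion. The error made at one step is then the error in estimating the area under a histogram, and it is bounded by counting the squares that the boundary of the histogram can cross. The error inherited from earlier steps is handled by a Koksma-type inequality. Multidimensional states are treated in [2], and mean square bounds are obtained in [1] from the volume of a tube around a similar boundary. (We describe the proof in [6] from memory; nothing below depends on it.)

Here we prove Proposition 3 of [5] under its original hypotheses, for which we know of no published proof. Under these hypotheses the region to be measured need not be a histogram. It can have several pieces, attached to either side of the unit square. Our simplification is to ignore its boundary and look only at the *left edges* of the grid cells. In each row, with at most one exception, a cell on which the integrand is not constant has a left edge on which it is not constant. The hypotheses bound the number of such edges directly. The induction then needs only Fubini's theorem, and a Koksma-type inequality enters once, at the end, to pass from distributions to costs. The splitting into new and inherited error and the use of a grid come from [4, 6]. Our contribution is the left-edge count, Lemma 2.

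Section 2 fixes the notation. Section 3 proves the three propositions of [5], with the same numbering, and also gives a proof of the bound of [6] that counts no boundary squares. A reader interested only in the main bound needs just (3), (5), Lemma 2, and the proof of Proposition 3. Section 4 gives examples.

## 2 The Setting

### 2.1 Markov Chain Model

Let $\mathcal X\subseteq\mathbb R\cup\{\infty\}$ carry its usual order (other total orders are covered in Remark 2). The chain is

$$X_0=x_0,\qquad X_j=\varphi_j(X_{j-1},U_j),\quad j\ge1, \tag{1}$$

where the $\varphi_j$ are measurable and the $U_j$ are independent and uniform over $[0,1)$. Step $j$ costs $c_j(X_j)$, and $Y=\sum_{j\ge1}c_j(X_j)$ is the total cost. A chain that has stopped stays in the state $\infty$, at no cost. We write $\pi_j$ for the law of $X_j$, and put

$$A_x=\{y\in\mathcal X: y\le x\},\qquad F_j(x)=\pi_j(A_x),\qquad G_j(x\mid y)=P[\varphi_j(y,U_j)\le x].$$

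The *total variation* $V(g)$ of a real function on an ordered set is the supremum of $\sum_r|g(t_r)-g(t_{r-1})|$ over finite increasing sequences $(t_r)$. For an indicator $I(\cdot)$, it is the number of changes of value. Thus an indicator has variation at most 1 exactly when it is monotone. A non-decreasing change of variable cannot increase $V$.

### 2.2 The Sorted Copies

All $n$ copies start at $x_0$. At step $j$, we sort their states as $y_0\le\dots\le y_{n-1}$, breaking ties by a fixed rule. We then take numbers $u_0,\dots,u_{n-1}\in[0,1)$, which may change with $j$, and set

$$X_{i,j}=\varphi_j(y_i,u_i),\qquad 0\le i<n. \tag{2}$$

The point set of this step is $P_n'=\{(i/n,u_i):0\le i<n\}$. Its integration error for a function $f$ on $[0,1)^2$ is

$$e(f)=\frac1n\sum_{i=0}^{n-1}f(i/n,u_i)-\int_0^1\!\!\int_0^1 f(v,u)\,dv\,du .$$

Its *star discrepancy* $D_n^*(P_n')$ is the supremum of $|e(f)|$ over the indicators of boxes $[0,\beta)\times[0,\gamma)$. The $p\times q$ *grid* divides $[0,1)^2$ into $p$ columns and $q$ rows of *cells* $[s/p,(s+1)/p)\times[r/q,(r+1)/q)$. Note that a cell contains its left edge. For $n=b^k$, the set $P_n'$ is a $(0,k,2)$-*net in base* $b$ if, for $a=0,\dots,k$, it has exactly one point in each cell of the $b^{k-a}\times b^a$ grid [8].

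Let $\hat\pi_j$ be the empirical law of $X_{0,j},\dots,X_{n-1,j}$, let $\hat F_j(x)=\hat\pi_j(A_x)$, and let

$$\Delta_j=\sup_{x\in\mathcal X}|\hat F_j(x)-F_j(x)|.$$

This is the quantity denoted $D^*(\hat F_j,F_j)$ in [5]. We have $\Delta_0=0$, and

$$|\hat\pi_j(B)-\pi_j(B)|\le\Delta_j\quad\text{whenever } B\subseteq\mathcal X\text{ has a monotone indicator.} \tag{3}$$

Indeed, either $B$ or its complement is the union of a non-decreasing sequence of sets $A_x$.

## 3 Unbiasedness and Error Bounds

We recall the first result, with the argument of [5], for completeness. It holds in the same way when the states and the uniforms are vectors.

**Proposition 1.** *Suppose that the point sets of the different steps are independent, that each $u_i$ is uniform, and that $E|Y|<\infty$. Then the average $\bar Y_n$ of the $n$ total costs is unbiased for $E[Y]$. If $E[Y^2]<\infty$, the sample variance of independent replicates of $\bar Y_n$ is unbiased for $\mathrm{var}[\bar Y_n]$.*

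*Proof.* Given the past, the rank of a copy is fixed, so the number it receives is uniform. Each copy therefore has the law (1). The second claim holds for any i.i.d. sample with finite variance. □

The error bounds that follow hold for each realization of the point sets. To pass from distributions to costs we use a standard form of Koksma's inequality (compare [8, Chapter 2] and [1, Lemma 3.4]).

**Lemma 1.** *If $V(g)<\infty$, then $\left|\int g\,d\hat\pi_j-\int g\,d\pi_j\right|\le V(g)\Delta_j$.*

*Proof.* If $g$ is non-decreasing, with infimum $\alpha$ and supremum $\beta$, write $g=\alpha+\int_\alpha^\beta I(g>t)\,dt$ and apply (3) for each $t$. In general, let $T(x)$ be the variation of $g$ on $A_x$. Then $g$ is the difference of the non-decreasing functions $(T\pm g)/2$, whose variations add up to $V(T)\le V(g)$. □

To compare $\Delta_j$ with $\Delta_{j-1}$, fix $j\ge1$ and $x\in\mathcal X$, and define

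$$B_u=\{y\in\mathcal X:\varphi_j(y,u)\le x\},\qquad f(v,u)=I\big(y_{\lfloor nv\rfloor}\in B_u\big). \tag{4}$$

By (2), the average of $f$ over $P_n'$ is $\hat F_j(x)$. Moreover $\int_0^1 f(v,u)\,dv=\hat\pi_{j-1}(B_u)$, while (1) and Fubini's theorem give $F_j(x)=\int_0^1\pi_{j-1}(B_u)\,du$. Hence

$$\hat F_j(x)-F_j(x)=e(f)+\int_0^1\big[\hat\pi_{j-1}(B_u)-\pi_{j-1}(B_u)\big]\,du. \tag{5}$$

**Proposition 2.** *Let $\mathcal X=\{1,\dots,L\}$. Suppose that at every step the chain is stochastically increasing (that is, $G_j(x\mid y)$ is non-increasing in $y$), the next state is generated by inversion, and $D_n^*(P_n')\le\delta_n$. Then, with $\Gamma_j=\sum_{l=1}^{L-1}|c_j(l+1)-c_j(l)|$,*

$$\left|\frac1n\sum_{i=0}^{n-1}c_j(X_{i,j})-E[c_j(X_j)]\right|\le 2jL\Gamma_j\delta_n .$$

*In particular, if one can take $\delta_n=Cn^{-1}\log n$ with probability 1, for a constant $C$, then the variance of this average is at most $(2CjL\Gamma_j\,n^{-1}\log n)^2$.*

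*Proof.* Inversion gives $B_u=\{y:u<G_j(x\mid y)\}$. This set has a monotone indicator, so by (3) the integral in (5) is at most $\Delta_{j-1}$ in absolute value. Since the $y_i$ are sorted, $f$ is the indicator of a disjoint union of at most $L$ rectangles $[\alpha,\beta)\times[0,\gamma)$, one for each state. Each rectangle is a difference of two boxes anchored at the origin, so $|e(f)|\le2L\delta_n$. (If inversion is defined with $u\le G_j(x\mid y)$, take limits from above in $\gamma$.) Thus $\Delta_j\le 2jL\delta_n$ by induction, and Lemma 1 applies with $V(c_j)=\Gamma_j$. □

We now come to the main result. Call a cell *mixed* if $f$ is not constant on it.

**Lemma 2.** *Let $f:[0,1)^2\to\{0,1\}$ be measurable, and suppose that it changes value at most once along each horizontal line and at most $m$ times along each vertical line. Then the $p\times q$ grid has at most $pm+q$ mixed cells. Consequently, if all cells contain the same number of points of $P_n'$, then*

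$$|e(f)|\le \frac mq+\frac1p .$$

*Proof.* The left edges of the cells of one column are disjoint intervals of a single vertical line, so $f$ is non-constant on at most $m$ of them. This accounts for at most $pm$ cells. It remains to show that each of the $q$ rows has at most one mixed cell with $f$ constant on its left edge.

Suppose that a row has two such cells, $C$ to the left of $C'$. Since $C$ is mixed, $f$ changes value inside $C$ along some horizontal line. It cannot change back, so the left edges of $C$ and $C'$ carry opposite values. But then *every* horizontal line of the row has made its only change by the time it reaches the left edge of $C'$. So $C'$ is not mixed, a contradiction.

For the last claim, a mixed cell contributes at most $1/(pq)$ to $|e(f)|$, and the other cells contribute nothing. □

**Proposition 3.** *Let $n=b^k$, and let $P_n'$ be a $(0,k,2)$-net in base $b$ at every step. Suppose that there are integers $m_j$ such that, for all $j\ge1$, $x,y\in\mathcal X$, and $u\in[0,1)$,*

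$$V\big(I(\varphi_j(\cdot,u)\le x)\big)\le1, \tag{6}$$

$$V\big(I(\varphi_j(y,\cdot)\le x)\big)\le m_j. \tag{7}$$

*Then*

$$\Delta_j\le M_j\,b^{-\lfloor k/2\rfloor},\qquad\text{where } M_j=\sum_{h=1}^j(m_h+1). \tag{8}$$

*If in addition $V(c_j)<\infty$, then*

$$\left|\frac1n\sum_{i=0}^{n-1}c_j(X_{i,j})-E[c_j(X_j)]\right|\le V(c_j)\,\Delta_j .$$

*Proof.* By (6) and (3), the integral in (5) is at most $\Delta_{j-1}$ in absolute value. Since the $y_i$ are sorted, (6) and (7) show that the function $f$ in (4) satisfies the hypotheses of Lemma 2 with $m=m_j$. Take $p=q=b^{\lfloor k/2\rfloor}$. Each cell contains one point of the net if $k$ is even and $b$ points if $k$ is odd, so $|e(f)|\le(m_j+1)/q$. Taking the supremum over $x$ in (5) gives

$$\Delta_j\le\Delta_{j-1}+(m_j+1)\,b^{-\lfloor k/2\rfloor},$$

and (8) follows from $\Delta_0=0$. The last inequality is Lemma 1. □

Since $b^{-\lfloor k/2\rfloor}\le\sqrt{b/n}$, the bound (8) is $O(jn^{-1/2})$ for fixed $b$ when $M_j=O(j)$, as is implicit in [5].

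*Remark 1.* A rectangular grid does better when the $m_h$ are large. Under the hypotheses of Proposition 3,

$$\Delta_j\le\big(b^{1/2}+b^{-1/2}\big)\,n^{-1/2}\sum_{h=1}^j\sqrt{m_h}.$$

Indeed, if $1\le m_j\le n$, choose a power $q$ of $b$ in $[1,n]$ within a factor $b^{1/2}$ of $\sqrt{m_jn}$, and put $p=n/q$. Lemma 2 gives $|e(f)|\le m_j/q+q/n\le(b^{1/2}+b^{-1/2})\sqrt{m_j/n}$. The final bound is trivial if $m_j>n$. If $m_j=0$, then $f$ depends only on $\lfloor nv\rfloor$, and $e(f)=0$.

*Remark 2.* The usual order of the real line was needed only for (3). That inequality, and hence Proposition 3, holds for any total order such that monotone indicators are measurable and $\{(y,x):y\le x\}$ is product-measurable. To see this, we may pass to the complement and assume that $B$ is non-empty with a non-increasing indicator. Put $\rho=\hat\pi_j+\pi_j$, choose $z_1\le z_2\le\cdots$ in $B$ with $\rho(A_{z_r})\to\sup_{x\in B}\rho(A_x)$, and let $R=B\setminus\bigcup_rA_{z_r}$. Then $\rho(R\cap A_x)=0$ for every $x\in R$, so $\rho(R)^2\le2\int_R\rho(R\cap A_x)\,d\rho(x)=0$. Thus $B=\bigcup_r A_{z_r}$ up to a null set, which gives (3).

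The worst-case bound of [6] has different hypotheses: it requires monotonicity in $u$ but not (6). It too can be proved without following a boundary.

**Proposition 4.** *Let $n=q^2$. Suppose that at step $j$ each cell of the $q\times q$ grid contains one point of $P_n'$, that $\varphi_j(y,\cdot)$ is non-decreasing for each $y$, and that $\Lambda_j=\sup_xV(G_j(x\mid\cdot))$ is finite. Then*

$$\Delta_j\le\Lambda_j\Delta_{j-1}+(\Lambda_j+1)\,n^{-1/2}.$$

*Proof.* The integral in (5) equals $\int G_j(x\mid y)\,d(\hat\pi_{j-1}-\pi_{j-1})(y)$, which Lemma 1 bounds by $\Lambda_j\Delta_{j-1}$. Put $g(v)=G_j(x\mid y_{\lfloor nv\rfloor})$, so that $f(v,u)=1$ for $u<g(v)$ and $f(v,u)=0$ for $u>g(v)$. Consider a column on which $g$ has minimum $\alpha$ and maximum $\beta$. The mean of $f$ over the column lies in $[\alpha,\beta]$, and its mean over the $q$ points of the column lies in $[\alpha-1/q,\beta+1/q]$. The column therefore contributes at most $(\beta-\alpha+1/q)/q$ to $|e(f)|$. The differences $\beta-\alpha$ add up to at most $V(g)\le\Lambda_j$, so $|e(f)|\le(\Lambda_j+1)/q$. □

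## 4 Illustrations

### 4.1 A Random Linear Recurrence

Let $\mathcal X=\mathbb R$ and $\varphi_j(y,u)=\alpha(u)y+\beta(u)$, where $\alpha$ and $\beta$ are polynomials of degree at most $m$. The map is monotone in $y$, so (6) holds. As a function of $u$, the indicator of $\alpha(u)y+\beta(u)-x\le0$ is constant if this polynomial is zero. Otherwise it changes value only at the roots, at most once at a simple root and at most twice at a multiple one. So (7) holds with $m_j=m$, and $(0,k,2)$-nets give

$$\Delta_j\le j(m+1)\,b^{-\lfloor k/2\rfloor}.$$

Here $\varphi_j$ need not be monotone in $u$. When $\alpha$ changes sign, it preserves the order of the states for some $u$ and reverses it for others. Lemma 2 treats both directions at once.

### 4.2 Limits of the Worst-Case Bound

Fix a $(0,k,2)$-net $P_n'$ and use it at steps 1 and 2. Its $u_i$ are distinct. Take $\mathcal X=[0,1]$ and $\varphi_1(y,u)=u$, so that step 2 starts from distinct states $y_0<\dots<y_{n-1}$.

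First, the constant 1 in (6) cannot be raised to 2. Let $\varphi_2$ equal 0 at the $n$ pairs $(y_i,u_i)$ and 1 elsewhere. The variations in (6) and (7) are at most 2, yet $\hat F_2(0)=1$ and $F_2(0)=0$.

Second, the order $n^{-1/2}$ in (8) cannot be improved. By the theorem of Erdős and Szekeres [3], any sequence of $n$ distinct real numbers has a monotone subsequence of length at least $\sqrt n$. Hence at least $\sqrt n$ of the pairs $(y_i,u_i)$ lie on the graph of a monotone function $\psi$. The two choices $\varphi_2(y,u)=I(u>\psi(y))$ and $\varphi_2(y,u)=I(u\ge\psi(y))$ both satisfy (6) and (7), with $m_1=m_2=1$. They give the same $F_2$, but values of $\hat F_2(0)$ that differ by at least $n^{-1/2}$. One of them therefore has $\Delta_2\ge n^{-1/2}/2$.

Both examples fit the chain to a given net. They concern only the worst case, and are compatible with the faster variance rates proved for randomized points in [1, 6].
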